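# A boundedness criterion for outer approximation schemes with exact and linearized cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when outer approximation for a monotone variational inequality with semi-infinite convex constraints produces a bounded sequence, if the relaxed feasible sets may be unbounded. We assume that the solution set is nonempty and compact, that the subproblems are solvable, and that a constraint qualification or a paramonotonicity condition holds. For constraints of the form $\varphi(A(y)x+b(y))$ plus an affine term, the scheme that adds the most violated constraint is bounded on all such problems if and only if the convex function $\varphi$ satisfies a two-sided $\Delta_2$ condition. Otherwise it can diverge, even when the feasible set is compact and each subproblem has exactly one solution. Adding only the linearization of the constraint removes this restriction: if the subproblem solutions are unique, or are chosen of least norm, the iterates approach the solution set for all continuous convex constraints. With arbitrary subproblem solutions, the linearized scheme is always bounded if and only if $\varphi$ is globally Lipschitz.

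**Mathematical subject classification:** 47H05, 90C34, 47J20, 52A35.

**Key words:** maximal monotone operators, outer approximation, cutting planes, semi-infinite programs, $\Delta_2$ condition.

## 1 Introduction

For a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ and a nonempty closed convex set $C$, the variational inequality $VIP(T,C)$ asks for $x^*\in C$ and $u^*\in T(x^*)$ with

$$\langle u^*,x-x^*\rangle\ge 0\qquad\forall x\in C.$$

We study the case in which $C$ is

$$\Omega:=\{x\in\mathbb R^n \mid g(x,y)\le 0\ \ \forall y\in Y\},$$

where

- $(G_1)$ $Y$ is a nonempty compact subset of a Euclidean space;
- $(G_2)$ $g:\mathbb R^n\times Y\to\mathbb R$ is continuous, and convex in $x$.

We write $S^*$ for the solution set of $VIP(T,\Omega)$, and $G(x):=\max_{y\in Y}g(x,y)$.

Outer approximation goes back to Cheney and Goldstein [5], Kelley [10], and Blankenship and Falk [2]. One solves the problem on a set $\Omega^k\supset\Omega$ and finds the constraint most violated by the solution $x^k$. One then adds either this constraint (an *exact cut*) or its linearization at $x^k$ (a *linearized cut*). The usual analysis obtains boundedness of $\{x^k\}$ from a compactness or coercivity hypothesis; see [6, 12, 15], and [16] for recent first-order methods over a compact host set. Another option is to regularize the operator [4]. Jungen, Djelassi and Mitsos [9] show that convergence problems can arise for general semi-infinite programs with unbounded variables, and give relaxed sufficient conditions.

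Burachik and Lopes [3], using the recession technique of [1], proposed to assume compactness only of $S^*$. Their Theorem 3.5 says that, with exact cuts, every accumulation point is a solution. Its proof argues that $\{x^k\}$ is bounded, and this step fails: their inequality (3.16) concerns a lower limit over all $x\to\infty$, but is applied along the iterates. The statement remains true (Remark 3.1), but we shall see that there may be no accumulation point. The same paper leaves linearized cuts for future work, and suggests that they may need additional hypotheses.

This raises our question: *which property of the functions describing $\Omega$ keeps the iterates bounded?* We answer it for the constraints that arise when the affine data of a convex inequality are uncertain. Fix a convex function $\varphi:\mathbb R^m\to\mathbb R$. The constraints are *of type $\varphi$* if

$$g(x,y)=\varphi\big(A(y)x+b(y)\big)+\langle a(y),x\rangle+\beta(y)$$

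with continuous $A,b,a,\beta$. We call $\varphi$ *balanced* if, for some constant $c$,

$$\varphi(-2z)\le c\,\big(1+\|z\|+|\varphi(z)|\big)\qquad\forall z\in\mathbb R^m. \tag{1.1}$$

This is a two-sided version, modulo linear growth, of the $\Delta_2$ condition of Orlicz space theory [11]. Lipschitz convex functions and the powers $\|z\|^p$, $p\ge1$, are balanced. The functions $e^z$, $\cosh z$ and $\max\{z,0\}^2$ are not.

Assume the hypotheses of Section 2.3, which are weaker than those of [3], and that the subproblems are solvable. The following table (Theorem 4.3) gives the necessary and sufficient condition for the iterates to be bounded on all problems of type $\varphi$. When it holds, the iterates also approach $S^*$.

| | arbitrary subproblem solutions | least-norm subproblem solutions |
|---|---|---|
| **exact cuts** | $\varphi$ balanced | $\varphi$ balanced |
| **linearized cuts** | $\varphi$ globally Lipschitz | no condition |

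The last entry holds for every $g$ satisfying $(G_1)$–$(G_2)$. Thus the weaker cuts give the stronger theorem: Kelley's method with least-norm solutions needs no bounding box, coercivity or regularization. The reason is that linearized cuts made at diverging iterates must themselves recede to infinity, and a Helly-type lemma shows that receding cuts cannot push least-norm solutions away. To our knowledge, neither this result nor the role of (1.1) has been observed before.

Section 2 collects the tools and the assumptions. Section 3 states the scheme, proves the convergence results, and treats unsolvable subproblems. Section 4 constructs the divergent runs.

## 2 Theoretical preliminaries

We write $B_\rho$ for the closed ball of radius $\rho$ about the origin. Matrices carry the Frobenius norm.

### 2.1 Maximal monotone operators

Let $D(T)$ be the domain of $T$ and $N_C$ the normal cone operator of $C$. The operator $T$ is *paramonotone* [8] if $u\in T(x)$, $v\in T(z)$ and $\langle u-v,x-z\rangle=0$ imply $u\in T(z)$ and $v\in T(x)$.

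We use three standard facts.

- $(F_1)$ If $\operatorname{ri}C\cap\operatorname{ri}D(T)\ne\emptyset$, then $T+N_C$ is maximal monotone [14, Chapter 12].
- $(F_2)$ A maximal monotone operator has a closed graph, and is onto if its domain is bounded [14, Chapter 12].
- $(F_3)$ If $x$ solves $VIP(T,C\cap U)$, where $U$ is a closed convex neighbourhood of $x$, then $x$ solves $VIP(T,C)$. This is immediate from the convexity of $C$.

The next lemma adapts the usual averaging argument for monotone operators.

**Lemma 2.1.** *Let $x^i$ solve $VIP(T,C_i)$ for $i=1,\dots,N$, and let $C\subset\bigcap_i C_i$ be closed and convex. If a convex combination $\hat x=\sum_i\lambda_ix^i$ belongs to $C$, then $\hat x$ solves $VIP(T,C)$.*

**Proof.** Let $u^i\in T(x^i)$ be the vectors associated with these solutions. Put $\hat u=\sum_i\lambda_iu^i$ and $\gamma=\sum_i\lambda_i\langle u^i,x^i\rangle$. Then $\langle\hat u,x\rangle\ge\gamma$ for all $x\in C$, in particular for $x=\hat x$. On the other hand,

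$$\gamma-\langle\hat u,\hat x\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle u^i-u^j,x^i-x^j\rangle\ge0 .$$

Hence $\gamma=\langle\hat u,\hat x\rangle$, and $\langle \hat u,x-\hat x\rangle\ge0$ on $C$. For all $z$ and all $v\in T(z)$ we now get

$$\langle\hat u-v,\hat x-z\rangle=\sum_i\lambda_i\langle u^i-v,x^i-z\rangle\ge0 .$$

By maximality, $\hat u\in T(\hat x)$. □

### 2.2 Receding sets and tame families

We start with a Helly-type lemma that needs neither closedness nor boundedness. Recession directions are a classical tool for such results; compare [13, Section 21].

**Lemma 2.2.** *Let $C_0,C_1,\dots$ be convex subsets of $\mathbb R^n$ such that every finite subfamily has a common point. Suppose that each bounded set is contained in all but finitely many $C_k$. Then $\bigcap_kC_k\ne\emptyset$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Put $D_k=C_0\cap\dots\cap C_k$. For large $k$ these sets have the same affine hull $E$. Replace each $C_k$ by the interior of $C_k\cap E$ relative to $E$. The new set contains $\operatorname{ri}D_j$ for all large $j$, and both hypotheses are preserved inside $E$. So we may assume that all $C_k$ are open.

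If some $D_k$ is bounded, it lies in $C_j$ for all large $j$. The whole intersection then equals some $D_j$, which is nonempty.

Otherwise the recession cones of the sets $\operatorname{cl}D_k$ are nonzero, closed and nested, so they share a unit vector $d$. Since $C_k$ is open and convex, $C_k+\mathbb R_+d\subset C_k$ for every $k$ [13, Section 8]. The orthogonal projections of the $C_k$ onto $d^\perp$ satisfy the hypotheses, so they have a common point $w$. For each $k$ there is $\tau_k\ge0$ with $w+\tau d\in C_k$ whenever $\tau\ge\tau_k$. All but finitely many $C_k$ contain $w$, and for these we take $\tau_k=0$. Then $w+(\max_k\tau_k)d$ lies in every $C_k$. □

**Definition 2.3.** A family $\mathcal F$ of finite convex functions on $\mathbb R^n$ is *tame* if the following holds. Whenever $\{q_k\}\subset\mathcal F$ is uniformly bounded on bounded sets, and $\{x^k\}$ satisfies $q_j(x^k)\le0$ for all $j<k$, we have

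$$\limsup_k\frac{q_k(x^k)}{1+\|x^k\|}\le0. \tag{2.1}$$

Adding an affine function to $\varphi$ affects neither (1.1), nor the Lipschitz property, nor the class of constraints of type $\varphi$. From now on we therefore assume

$$\varphi\ge0=\varphi(0).$$

In particular, $\varphi(\lambda z)\le\lambda\varphi(z)$ for $\lambda\in[0,1]$.

**Proposition 2.4.** *The following families are tame:*

*(a) the convex functions in a finite-dimensional linear space of functions;*

*(b) for balanced $\varphi$ and fixed $R>0$, the functions $x\mapsto\varphi(Ax+b)+\ell(x)$ with $\|A\|+\|b\|\le R$ and $\ell$ affine.*

**Proof.** Let $\{q_k\}$ and $\{x^k\}$ be as in Definition 2.3. In each case we find a bounded sequence $\{\omega_k\}$ in a finite-dimensional normed space, and constants $L,N$, such that

$$q_k(x^k)-q_j(x^k)\le L\|\omega_k-\omega_j\|\,(1+\|x^k\|)\qquad(k>N,\ j<k). \tag{2.2}$$

This gives (2.1), because $q_j(x^k)\le0$ and, by total boundedness, $\min_{j<k}\|\omega_k-\omega_j\|\to0$.

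(a) Let $V$ be the span of all the $q_k$, and choose $N$ so that $q_1,\dots,q_N$ span $V$. The sequence $\omega_k:=q_k$ is bounded in $V$, since finitely many point evaluations separate $V$. Each $q_j$ has an affine minorant. Hence, for some $c$,

$$-c(1+\|x^k\|)\le q_j(x^k)\le0\qquad(j\le N<k).$$

The linear functionals $q\mapsto q(x^k)/(1+\|x^k\|)$, $k>N$, are therefore uniformly bounded on $V$. This proves (2.2).

(b) Write $q_k(x)=\varphi(M_k\tilde x)+\ell_k(x)$, with $M_k=(A_k,b_k)$ and $\tilde x=(x,1)$. The coefficients of the $\ell_k$ are bounded, so $\omega_k:=(M_k,\ell_k)$ is bounded. Let $V$ be the span of all the $M_k$, spanned by $M_1,\dots,M_N$. Consider on $V$ the nonnegative convex functions

$$\psi_k(M):=\frac{\varphi(M\tilde x^k)}{1+\|x^k\|},\qquad k>N,$$

and put $W:=\{M\in V\mid \sup_{k>N}\psi_k(M)<\infty\}$.

The set $W$ is convex and contains $0$. By (1.1) it is invariant under $M\mapsto-2M$. Hence it is a linear subspace. It contains $M_1,\dots,M_N$, since $\varphi(M_j\tilde x^k)\le-\ell_j(x^k)$ for $j<k$. Thus $W=V$.

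A pointwise bounded family of finite convex functions on $V$ is equi-Lipschitz on bounded sets [13, Theorem 10.6]. Applied to the $\psi_k$, this gives (2.2). □

### 2.3 Assumptions

Besides $(G_1)$–$(G_2)$ and the maximal monotonicity of $T$, we assume:

**$(H)$** The set $S^*$ is nonempty and compact, and at least one of the following holds:

1. $\operatorname{ri}\Omega\cap\operatorname{ri}D(T)\neq\emptyset$;
2. $T$ is paramonotone and $\Omega\subset D(T)$.

The hypotheses of [3] imply $(H)$ with alternative 2. The pseudomonotonicity required there will not be used.

Consider the closed convex set

$$K:=\{x\in\mathbb R^n\mid\langle v,z-x\rangle\ge0\ \ \forall z\in\Omega,\ v\in T(z)\}.$$

By monotonicity, $K$ contains every solution of $VIP(T,C)$ whenever $C\supset\Omega$. The next lemma combines Minty's argument with the recession argument of [1, 3].

**Lemma 2.5.** *Under $(H)$ we have $K\cap\Omega=S^*$. Moreover, for every $r>0$ there is $\delta>0$ such that*

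$$G(x)\ge\delta(1+\|x\|)\qquad\text{for all }x\in K\text{ with }\operatorname{dist}(x,S^*)\ge r. \tag{2.3}$$

**Proof.** Clearly $S^*\subset K\cap\Omega$. Let $x\in K\cap\Omega$. Under alternative 1, the pair $(x,0)$ is monotonically related to the graph of $T+N_\Omega$. By $(F_1)$ it belongs to that graph, so $x\in S^*$.

Under alternative 2, take $\bar x\in S^*$ with its vector $\bar u\in T(\bar x)$. For $\tau\in(0,1)$ let $z=\bar x+\tau(x-\bar x)$ and $v\in T(z)$. Using in turn $x\in K$, monotonicity and $\bar x\in S^*$, we obtain

$$0\ge\langle v,x-\bar x\rangle\ge\langle\bar u,x-\bar x\rangle\ge0 .$$

Paramonotonicity gives $\bar u\in T(z)$, and letting $\tau\to1$ gives $\bar u\in T(x)$. Since $\langle\bar u,x-\bar x\rangle=0$, the pair $(x,\bar u)$ solves $VIP(T,\Omega)$.

Suppose now that (2.3) fails for every $\delta$. Then there are $x^i\in K$ with $\operatorname{dist}(x^i,S^*)\ge r$ and $G(x^i)<(1+\|x^i\|)/i$. An accumulation point would lie in $K\cap\Omega=S^*$, which is impossible. So we may assume $\|x^i\|\to\infty$ and $x^i/\|x^i\|\to d$.

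Fix $\bar x\in S^*$ and $\tau>0$. For large $i$, the point $\bar x+\tau(x^i-\bar x)/\|x^i\|$ lies in $K$, and the value of $G$ there is at most $\tau G(x^i)/\|x^i\|$. In the limit, $\bar x+\tau d\in K\cap\Omega=S^*$. As $\tau$ is arbitrary, this contradicts compactness. □

## 3 Outer approximation algorithm

Fix nonnegative tolerances $\varepsilon_k\to0$. Let $S^k$ denote the solution set of $VIP(T,\Omega^k)$.

**Outer Approximation Scheme (OAS)**

**Step 0.** Choose a closed convex set $\Omega^1\supset\Omega$ and put $k=1$.

**Step 1.** Choose $x^k\in S^k$.

**Step 2.** Find $y^{k+1}\in Y$ with $g(x^k,y^{k+1})\ge G(x^k)-\varepsilon_k$. Stop if $g(x^k,y^{k+1})\le-\varepsilon_k$.

**Step 3.** Choose a convex function $q_k:\mathbb R^n\to\mathbb R$, the *cut*, with

$$q_k\le G,\qquad q_k(x^k)\ge G(x^k)-\varepsilon_k .$$

Put $\Omega^{k+1}=\Omega^k\cap\{q_k\le0\}$, increase $k$ by one, and go to Step 1.

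The *exact* cut is $q_k=g(\cdot,y^{k+1})$. The *linearized* cut is

$$q_k(x)=g(x^k,y^{k+1})+\langle\xi^k,x-x^k\rangle,\qquad\xi^k\in\partial_xg(x^k,y^{k+1}).$$

The scheme of [3] uses exact cuts, with $\Omega^1$ defined by a finite set $Y^1\subset Y$. That set must contain the index of a level-bounded constraint, if there is one.

If (OAS) stops, then $x^k\in S^*$. A *run* is an infinite sequence generated by (OAS). As in [3], this presupposes that the subproblems are solvable; Proposition 3.5 deals with the other case. We say that a run *converges* if $\operatorname{dist}(x^k,S^*)\to0$. Under $(H)$, this means that it is bounded and all its accumulation points are solutions.

We shall sometimes impose the following rule in Step 1.

**$(LN)$** There is $\kappa\ge1$ such that $\|x^k\|\le\kappa(1+\|z\|)$ for all $k$ and all $z\in S^k$.

Least-norm solutions satisfy $(LN)$. The rule holds automatically if the subproblems have unique solutions, for instance if $T$ is strictly monotone.

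**Remark 3.1.** Under $(H)$, every accumulation point of a run with exact cuts is a solution. Indeed, if $x^{k_i}\to x^*$, then by uniform continuity

$$G(x^{k_i})-\varepsilon_{k_i}\le g(x^{k_i},y^{k_i+1})-g(x^{k_{i+1}},y^{k_i+1})\to0 .$$

Hence $x^*\in K\cap\Omega=S^*$. The real issue is boundedness.

Our first step is to show that tame cuts made away from $S^*$ recede to infinity.

**Lemma 3.2.** *Assume $(H)$, and consider a run whose cuts belong to a tame family. Fix $r>0$ and put $J=\{k\mid\operatorname{dist}(x^k,S^*)\ge r\}$. For every $\rho>0$, all but finitely many $k\in J$ satisfy*

$$q_k<0\ \text{ on }B_\rho\qquad\text{and}\qquad\|x^k\|>\rho .$$

**Proof.** All iterates lie in $K$. By Lemma 2.5,

$$q_k(x^k)\ge\delta(1+\|x^k\|)-\varepsilon_k\qquad(k\in J). \tag{3.1}$$

Let $I$ be the set of $k\in J$ for which $q_k(z^k)\ge0$ at some $z^k\in B_\rho$. For $k\in I$, convexity gives $q_k(x)+q_k(2z^k-x)\ge0$, and therefore

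$$-G(2z^k-x)\le q_k(x)\le G(x)\qquad\forall x\in\mathbb R^n .$$

So $\{q_k\}_{k\in I}$ is uniformly bounded on bounded sets. Also $q_j(x^k)\le0$ for $j<k$. If $I$ were infinite, tameness applied along $I$ would contradict (3.1). This proves the first assertion. The second follows, since $q_k(x^k)>0$ for large $k\in J$. □

**Theorem 3.3.** *Assume $(H)$, and consider a run whose cuts belong to a tame family. The run converges in each of the following cases:*

*(i) the cuts are exact;*

*(ii) the rule $(LN)$ holds;*

*(iii) the cuts are affine and their gradients are bounded.*

**Proof.** Suppose that, for some $r>0$, the set $J$ of Lemma 3.2 is infinite. Then $\|x^k\|\to\infty$ along $J$.

(i) Exact cuts are uniformly bounded on bounded sets, by $(G_1)$–$(G_2)$. So (2.1) holds, contradicting (3.1).

(ii) Choose $\rho$ so that $x^k\in B_\rho$ for all $k\notin J$. There are two possibilities.

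Suppose first that infinitely many $k\in J$ have $k+1\notin J$. For large such $k$, Lemma 3.2 gives $q_k(x^{k+1})<0$. By $(F_3)$, $x^{k+1}\in S^k$. Then $(LN)$ gives $\|x^k\|\le\kappa(1+\rho)$, a contradiction.

Otherwise $J$ contains all large $k$. Put

$$C_0=\operatorname{conv}\{x^k\mid k\ge1\},\qquad C_k=\{q_k\le0\}\quad(k\ge1).$$

The point $x^{k+1}$ lies in $C_0\cap\dots\cap C_k$. By Lemma 3.2, each bounded set lies in all but finitely many $C_k$. Lemma 2.2 therefore yields a point $\hat x$ common to all these sets.

This point is a convex combination of $x^1,\dots,x^N$ for some $N$. Since $C_0\subset\Omega^1$, it belongs to every $\Omega^k$. By Lemma 2.1, $\hat x\in S^k$ for all $k\ge N$. Now $(LN)$ gives $\|x^k\|\le\kappa(1+\|\hat x\|)$ for $k\ge N$, again a contradiction.

(iii) Let $\xi^k=\nabla q_k$, with $\|\xi^k\|\le L$. Take a subsequence of $J$ along which $x^k/\|x^k\|\to d$. From $q_j(x^k)\le0$ for $k>j$ we get $\langle\xi^j,d\rangle\le0$ for every $j$. Along the subsequence,

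$$q_k(x^k)=q_k(0)+\langle\xi^k,x^k\rangle\le G(0)+L\big\|x^k-\|x^k\|d\big\|=o(\|x^k\|).$$

This contradicts (3.1). □

Combining this theorem with Proposition 2.4 gives the following.

**Corollary 3.4.** *Assume $(H)$.*

*(a) With exact cuts, every run converges if the constraints are of type $\varphi$ with $\varphi$ balanced, or if the functions $g(\cdot,y)$ are polynomials of bounded degree.*

*(b) With linearized cuts, every run satisfying $(LN)$ converges, with no further condition on $g$. The same holds for any cuts that are convex polynomials of bounded degree.*

*(c) With linearized cuts, every run converges if the functions $g(\cdot,y)$ have a common global Lipschitz constant.*

On an unbounded set $\Omega^k$, the subproblem may have no solution. One can then cut off a direction instead of a point. Call a unit recession direction $d$ of $\Omega^k$ a *certificate* if $\langle v,d\rangle\le0$ for all $v\in T(\Omega^k)$.

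**Ray step.** If $S^k=\emptyset$, take a certificate $d$. Let $\tau$ be the first of $1,2,4,\dots$ with $G(\tau d)\ge G(0)+1$. Choose $y\in Y$ with $g(\tau d,y)=G(\tau d)$, and use as the cut either $g(\cdot,y)$ or its linearization at $\tau d$.

**Proposition 3.5.** *Assume $(H)$ and $\Omega\cap\operatorname{int}D(T)\ne\emptyset$. The ray step is well defined whenever $S^k=\emptyset$, and it is performed only finitely many times. After the last one the method is (OAS) with a smaller initial set, so Theorem 3.3 and Corollary 3.4 apply.*

**Proof.** Let $S^k=\emptyset$. For large $R$, facts $(F_1)$ and $(F_2)$ give a solution $x_R$ of $VIP(T,\Omega^k\cap B_R)$. By $(F_3)$, $\|x_R\|=R$. If $z\in\Omega^k\cap B_R$ and $v\in T(z)$, then $\langle v,z-x_R\rangle\ge0$. So every accumulation point of $x_R/R$, as $R\to\infty$, is a certificate.

Fix $\bar x\in S^*$. Any certificate $d$ satisfies $\bar x+\mathbb R_+d\subset K$. By convexity,

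$$G(\tau d)\ge2G(\bar x+\tau d/2)-G(2\bar x).$$

By (2.3), the right side tends to infinity with $\tau$, uniformly in $d$. Thus the number $\tau$ in the ray step exists and is at most a constant $\bar\tau$.

Let $\xi\in\partial_xg(\tau d,y)$, taking the subgradient used in the cut if the cut is linearized. Then $\xi\in\partial G(\tau d)$. Hence $\|\xi\|\le L$ for a constant $L$, and

$$\tau\langle\xi,d\rangle\ge G(\tau d)-G(0)\ge1 .$$

Every later certificate $d'$ satisfies $\langle\xi,d'\rangle\le0$, so $\|d-d'\|\ge1/(L\bar\tau)$. The unit sphere contains only finitely many points with this separation. □

## 4 Divergent runs

We now show that the conditions on $\varphi$ are necessary. The first construction leaves no freedom in the choice of iterates or cuts.

**Theorem 4.1.** *Suppose that $\varphi:\mathbb R^m\to\mathbb R$ is convex and not balanced. Let $n=4m+2$, and let the tolerances $\varepsilon_k$ be given. There are constraints of type $\varphi$ on $\mathbb R^n$, a two-point set $Y^1\subset Y$ defining $\Omega^1$, and a sequence with $\|x^k\|\to\infty$, having the following properties.*

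*(a) The set $\Omega$ is compact, $G$ is negative somewhere, and no $g(\cdot,y)$ is level-bounded.*

*(b) For a strictly monotone, globally Lipschitz, real-analytic operator $T:\mathbb R^n\to\mathbb R^n$, the sequence $\{x^k\}$ is the only run with exact cuts.*

*(c) For the minimization of a linear function over $\Omega$, it is the only run with exact cuts and least-norm solutions. Every subproblem has optimal value $-1$, while the original problem has optimal value $0$.*

Both problems satisfy $(H)$ and all the hypotheses of [3, Theorem 3.5].

**Proof.** *Step 1: a consequence of the failure of (1.1).* For a nonempty finite set $F\subset\mathbb R$, put

$$N_F(z):=1+\|z\|+\max_{\lambda\in F}\varphi(\lambda z).$$

We claim that, with either $\Lambda=[0,1)$ or $\Lambda=(-\infty,0]$,

$$\sup_z\frac{\varphi(z)}{N_F(z)}=\infty\qquad\text{for every nonempty finite }F\subset\Lambda. \tag{4.1}$$

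Let $\Phi(z)=1+\|z\|+\varphi(z)$. This function is nondecreasing along rays from the origin, and $\sup_z\Phi(-2z)/\Phi(z)=\infty$. Since $\Phi\le\varphi+N_F$, it suffices to show that $\Phi/N_F$ is unbounded.

*Case 1:* $\sup_z\Phi(2z)/\Phi(z)=\infty$. Take $\Lambda=[0,1)$ and $\theta=\max(F\cup\{1/2\})$. The ratio $\Phi(z)/\Phi(\theta z)$ is unbounded, since otherwise iteration would bound $\Phi(z)/\Phi(z/2)$. The claim follows from $N_F(z)\le2\Phi(\theta z)$.

*Case 2:* $\Phi(2z)\le c\,\Phi(z)$ for all $z$. Then $\Phi(z)/\Phi(-z)$ must be unbounded. Take $\Lambda=(-\infty,0]$. Repeated doubling gives $N_F(z)\le c_F\Phi(-z)$ for some constant $c_F$, and the claim follows.

*Step 2: two auxiliary sequences.* For $j\ge1$ define vectors in $\mathbb R^2$ by

$$\bar\alpha_j=\bar\gamma_j=(\cos2^{-j},\sin2^{-j})\qquad\text{in Case 1},$$

$$\bar\alpha_j=(2^{-j},4^{-j}),\quad\bar\gamma_j=(2^{j+1},-4^j)\qquad\text{in Case 2}.$$

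The product $\langle\bar\alpha_j,\bar\gamma_k\rangle$ equals $\cos(2^{-j}-2^{-k})$ in Case 1, and $2^{k-j}(2-2^{k-j})$ in Case 2.

In $\mathbb R^4=\mathbb R^2\times\mathbb R^2$, put $\alpha_j=(\bar\alpha_j,0)$ and $\gamma_j=(\bar\gamma_j,0)$ for odd $j$. For even $j$, put $\alpha_j=(0,\bar\alpha_j)$ and $\gamma_j=(0,\bar\gamma_j)$. Let $\alpha'$ and $\alpha''$ be the limits of the odd and the even $\alpha_j$. Then

$$\langle\alpha_k,\gamma_k\rangle=1,\qquad\langle\alpha_k,\gamma_{k+1}\rangle=0,\qquad\langle\alpha_j,\gamma_k\rangle\in\Lambda\quad(j<k), \tag{4.2}$$

and

$$0\le\langle\alpha,\gamma_k\rangle\le\theta_k<1\qquad\text{for }\alpha\in\{\alpha_j\mid j>k\}\cup\{\alpha',\alpha''\}. \tag{4.3}$$

Here $\theta_k=\cos2^{-k-1}$ in Case 1, and $\theta_k=3/4$ in Case 2.

*Step 3: the iterates.* Write points of $\mathbb R^n$ as $x=(w,t)$ with $w=(s,P)$, where $s,t\in\mathbb R$ and $P\in\mathbb R^{m\times4}$. We define inductively

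$$x^k=(w^k,1),\qquad w^k=(s_k,P^k),\qquad P^k=z_k\gamma_{k+1}^{\top},\qquad s_k=L_kN_{F_k}(z_k),$$

where $F_k=\{\langle\alpha_j,\gamma_{k+1}\rangle\mid 1\le j\le k\}\subset\Lambda$. Note that $P^k\alpha=\langle\alpha,\gamma_{k+1}\rangle z_k$. Put $w^0=0$.

First choose $L_k$ so large that, whatever $z_k\in\mathbb R^m$ is,

$$s_k\ge\max\{k,\|P^k\|,\|w^{k-1}\|\}, \tag{4.4}$$

$$\varphi(P^k\alpha_j)+1\le\frac{\langle w^j,w^k\rangle}{\|w^j\|^2}\qquad(1\le j<k). \tag{4.5}$$

This is possible because $N_{F_k}(z_k)\ge1+\|z_k\|$, the left side of (4.5) is at most $N_{F_k}(z_k)$, and

$$\langle w^j,w^k\rangle\ge\big(s_jL_k-\|P^j\|\,\|\gamma_{k+1}\|\big)N_{F_k}(z_k),\qquad s_j>0 .$$

Then use (4.1) to choose $z_k$ with

$$(1-\theta_{k+1})\,\varphi(z_k)>s_k+2+\varepsilon_k. \tag{4.6}$$

By (4.4), $\|w^k\|$ is nondecreasing and tends to infinity.

*Step 4: the constraints.* Take the functions

$$g_0(x)=t-1,\qquad g_j(x)=\varphi(P\alpha_j)+t-\frac{\langle w^j,w\rangle}{\|w^j\|^2}\quad(j\ge1),$$

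together with the limit functions $\varphi(P\alpha')+t$ and $\varphi(P\alpha'')+t$, and the box constraints $\pm x_i-2$, $i=1,\dots,n$.

Each has the form $\varphi(Ax)+\langle a,x\rangle+\beta$. Let $Y$ be the set of their coefficient triples $(A,a,\beta)$. It is compact, since $w^j/\|w^j\|^2\to0$. So we have constraints of type $\varphi$ satisfying $(G_1)$–$(G_2)$.

The box constraints make $\Omega$ compact. All constraints are at most $-1$ at $(w,t)=(0,-1)$. None is level-bounded, since each is affine along the nontrivial kernel of its matrix $A$. This proves (a).

Let $Y^1$ consist of the indices of $g_0$ and $g_1$. By (4.2) and (4.5),

$$g_j(x^k)\le0\quad(0\le j\le k).$$

Since $|\langle w^j,w^k\rangle|\le\|w^j\|^2$ for $j>k$, we also have

$$g_{k+1}(x^k)\ge\varphi(z_k).$$

By (4.3), the functions $g_j$ with $j>k+1$ and the two limit functions are at most $\theta_{k+1}\varphi(z_k)+2$ at $x^k$. By (4.4), the box constraints are at most $s_k$ there. In view of (4.6), every constraint other than $g_{k+1}$ is smaller than $\varphi(z_k)-\varepsilon_k$ at $x^k$.

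Thus at $x^k$ the scheme does not stop, and it must add $g_{k+1}$. It remains to show that $x^k$ is the point selected on

$$\Omega^k=\{x\mid g_j(x)\le0,\ 0\le j\le k\}.$$

We know that $x^k\in\Omega^k$. Because $\varphi\ge0$, every $(w,t)\in\Omega^k$ satisfies

$$t\le1,\qquad\langle w^k,w\rangle\ge t\,\|w^k\|^2. \tag{4.7}$$

*Step 5: the operators.* Let $e$ be the unit vector of the coordinate $s$ in the space of $w$. Define

$$T(w,t)=\Big(\frac{w}{\sqrt{1+\|w\|^2}}+2(t-1)e,\ \ t-1-2s\Big).$$

This is the gradient of the strictly convex function $\sqrt{1+\|w\|^2}+(t-1)^2/2$, plus an affine map with skew-symmetric linear part. So $T$ has the properties listed in (b).

For $x\in\Omega^k$, (4.7) gives

$$\langle T(x^k),x-x^k\rangle=\frac{\langle w^k,w-w^k\rangle}{\sqrt{1+\|w^k\|^2}}+2s_k(1-t)\ge(1-t)\big(2s_k-\|w^k\|\big)\ge0,$$

since $\|w^k\|\le\sqrt2\,s_k$. By strict monotonicity, $S^k=\{x^k\}$. The set $S^*$ is also a singleton, as $\Omega$ is compact. This proves (b).

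For (c), minimize $-t$. The solutions on $\Omega^k$ are its points with $t=1$. By (4.7) they satisfy $\langle w^k,w\rangle\ge\|w^k\|^2$, so $x^k$ is the unique one of least norm. On $\Omega$, the limit constraints force $t\le0$, and $0\in\Omega$. The optimal values are therefore $-1$ and $0$. □

For linearized cuts, divergence requires a bad choice among the subproblem solutions.

**Proposition 4.2.** *If the convex function $\varphi:\mathbb R^m\to\mathbb R$ is not globally Lipschitz, there is a problem of type $\varphi$ in $\mathbb R^{m+1}$ that satisfies $(H)$ and has a run with linearized cuts and $\|x^k\|\to\infty$.*

**Proof.** Write $x=(z,s)$. Take $T\equiv0$ and the constraints $\varphi(z)-s$ and $\pm x_i-1$, with $\Omega^1=\{s\ge-1\}$. Then $S^*=\Omega$ is nonempty and compact, and $S^k=\Omega^k$.

Suppose that the first $k-1$ cuts have the form $\ell_j(z)-s$, with $\ell_j$ affine. Choose $L_k\ge k$ such that $\ell_j(z)\le L_k(1+\|z\|)$ for all $z$ and all $j<k$. A convex function of at most linear growth is globally Lipschitz. So there is $z_k$ with

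$$\varphi(z_k)>2s_k,\qquad\text{where }s_k:=L_k(1+\|z_k\|).$$

The point $x^k=(z_k,s_k)$ lies in $\Omega^k$, and its most violated constraint is $\varphi(z)-s$. The next cut therefore has the same form, and the induction continues. Clearly $s_k\to\infty$. □

We can now state the classification announced in the Introduction.

**Theorem 4.3.** *Fix a convex function $\varphi:\mathbb R^m\to\mathbb R$. Consider all problems, in all dimensions, that satisfy $(H)$ and have constraints of type $\varphi$.*

*(a) All runs with exact cuts are bounded if and only if $\varphi$ is balanced. The same equivalence holds if only runs satisfying $(LN)$ are considered.*

*(b) All runs with linearized cuts are bounded if and only if $\varphi$ is globally Lipschitz.*

*(c) All runs with linearized cuts that satisfy $(LN)$ are bounded.*

*Whenever the stated condition holds, the runs in question converge.*

**Proof.** Sufficiency and convergence follow from Corollary 3.4. Necessity in (a) follows from Theorem 4.1(b), where $(LN)$ holds because the solutions are unique. Necessity in (b) is Proposition 4.2. □

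**Remark 4.4.** Compactness of $S^*$ cannot be dropped, even with affine constraints, a Slater point and least-norm solutions. In the plane, with $x=(s,t)$, let $Y$ be the unit circle and $g(x,y)=\langle y,x\rangle-s-t$. Then $G(x)=\|x\|-s-t$ is the Fischer–Burmeister function [7], and $\Omega=\mathbb R^2_+$.

Minimize $t$, starting from $\Omega^1=\{t\ge-1\}$ with $\varepsilon_k=0$. Exact and linearized cuts coincide. The least-norm iterates are $x^k=(s_k,-1)$, where $s_1=0$ and

$$s_{k+1}=(1+\sigma_k)(\sigma_k+s_k)\ge2(1+s_k),\qquad\sigma_k=\sqrt{1+s_k^2}.$$

They diverge, and stay at distance $1$ from $S^*=\mathbb R_+\times\{0\}$.

## 5 Concluding remarks

On unbounded relaxations, the behaviour of outer approximation depends on the functions used as cuts, and not only on the feasible set. Exact cuts built from $z^2$ are safe, while those built from $\max\{z,0\}^2$ are not. The construction in Theorem 4.1 uses cuts that are very large at one distant iterate, yet stay bounded near the origin and allow all later iterates. Tameness rules this out, and affine cuts are always tame. This is why linearization, combined with $(LN)$, works for every $g$.

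Our arguments are finite-dimensional and give no rate of convergence. They also keep all previous cuts, which matters in the use of Lemmas 2.1 and 2.2. We do not know which constraint-dropping rules preserve Corollary 3.4(b), nor the smallest dimension in which Theorem 4.1 holds for a given $\varphi$.
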